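\documentclass[11pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title[Leray-Schauder with few basis networks]{Leray-Schauder Mappings with Few Basis Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The universal approximation theorem for Leray-Schauder neural operators uses one basis network for each of the $N$ points of a net of the input compact. We show that $O((\log N)^{2+\theta})$ networks give the same resolution up to a constant factor, for every $\theta>0$ and every compact, after an arbitrarily small change of norm made once for the whole space. With this norm, $n+1$ basis networks do as well as any continuous encoder with $n$ coordinates. For the unchanged $L^p$ norm and compacts of metric entropy $\delta^{-\gamma}$, where $\gamma<\min(p,2)$, polynomially many networks in $1/\delta$ suffice exactly when $p$ is not a multiple of $4$. Linear encoders can need exponentially many coordinates for every $p\neq2$.
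\end{abstract}

\maketitle

\section{Introduction}

Many models in operator learning, beginning with \cite{chen,DeepONet}, reduce the input function to finitely many numbers and pass them to a neural network. In the model of Zappala \cite{EZ_LS}, the reduction is a Leray-Schauder map. The input is replaced by a convex combination of basis networks $g_1,\ldots,g_n$, with weights determined by its distances from them. The main theorem of \cite{EZ_LS} states that this model approximates every continuous operator on every compact.

The proof takes the $g_i$ to be a $\delta$-net of the compact, so $n$ is at least the covering number $N$. For a ball of $C^s([0,1]^d)$ this means that $\log n$ is at least of order $\delta^{-d/s}$. Since \cite{EZ_LS} identifies the number of basis networks as the main computational cost of the model, we ask how many are really needed.

The versions of the theorem for Banach spaces \cite{EZ_proj} and for topological vector spaces \cite{EZ_tvs} also use one center for each member of a fine cover. General qualitative results for encoders and decoders appear in \cite{GF,OP}, and Liu and Shen \cite{LiuShen} bound the rank of stable linear encoders through Kolmogorov widths. In Hilbert spaces, Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} construct Lipschitz encoders with $O(\log N)$ coordinates. These come from an extension theorem and are not Leray-Schauder maps.

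Our starting point is that the Leray-Schauder map need not be close to the identity. It only has to distinguish inputs that are far apart, and a few distant centers can do this. We show that every separable infinite-dimensional Banach space has a norm, arbitrarily close to the given one, for which Leray-Schauder maps with $n+1$ centers reproduce every continuous map from a compact to $\R^n$ with arbitrary accuracy. The number of basis networks is then the least possible. It is $O((\log N)^{2+\theta})$ for every compact, at most $2D+2$ for a compact of topological dimension $D$, and at most $2$ for a single continuous functional.

We then study the classical norms without modification. For compacts with $\log N\leq\delta^{-\gamma}$ at all scales, and $\gamma<1$, the worst-case number of basis networks for resolution $\delta$ is as follows.
\begin{center}
\begin{tabular}{l|l}
Norm & Number of basis networks\\ \hline
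$L^p$, $1\leq p\leq2$ & $\Theta(\delta^{-\gamma})$\\
$L^p$, $2<p<\infty$, $p\notin4\mathbb N$ & $\delta^{-p\gamma/2}$, up to logarithmic factors\\
$L^p$ with $p\in4\mathbb N$, and the uniform norm & $\exp(\Theta(\delta^{-\gamma}))$
\end{tabular}
\end{center}
For $p\notin4\mathbb N$ the number stays polynomial when $\gamma<\min(p,2)$, and it is exponential when $\gamma>\min(p,2)$. The last row shows that the change of norm cannot be avoided in the general theorem.

Section~\ref{sec:theory} contains the approximation theorems, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:algo} describes the resulting procedure and the limits of the results.

\section{Theoretical Construction}\label{sec:theory}

Throughout, $X$ and $Y$ are real Banach spaces of functions in which the neural networks form a dense subspace, and $X$ is separable and infinite-dimensional. With a continuous nonpolynomial activation, this covers $C(K,\R^M)$ for infinite compact $K\subset\R^d$, and $L^p=L^p([0,1]^d)$ for $1\leq p<\infty$ \cite{LLPS}. Only density is used, so in an abstract space any dense subspace can replace the networks. We write $|\cdot|$ for Euclidean norms.

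Let $\K\subset X$ be compact and let $\nu$ be an equivalent norm on $X$. Given centers $g_1,\ldots,g_n$ whose open $\nu$-balls of radius $r$ cover $\K$, the Leray-Schauder map is
\begin{equation}\label{eq:LS}
P_nx=\sum_{i}q_i(x)g_i,\qquad q_i=\frac{\mu_i}{\sum_j\mu_j},\qquad \mu_i(x)=\max\{0,r-\nu(x-g_i)\}.
\end{equation}
Let $\phi_n$ and $\phi_m$ be the coordinate maps of the spans of linearly independent families $g_1,\ldots,g_n\in X$ and $h_1,\ldots,h_m\in Y$. Thus $\phi_nP_n=q$. The result to be improved is the following.

\begin{theorem}[{\cite[Theorem 2.2]{EZ_LS}}]\label{thm:old}
Let $X$ and $Y$ be spaces of continuous functions on Euclidean compacts, and let $\nu$ be the uniform norm. For every continuous $T:X\to Y$, compact $\K\subset X$ and $\epsilon>0$, there are $n,m$ and neural networks $g_i$, $h_j$, $f_{n,m}$ with $\|T(x)-\phi_m^{-1}f_{n,m}\phi_nP_n(x)\|<\epsilon$ on $\K$.
\end{theorem}

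For a continuous map $F$ from $\K$ to a Euclidean space, put
\[
\Delta(F)=\max\{\|x-y\|:x,y\in\K,\ F(x)=F(y)\}.
\]
By compactness,
\begin{equation}\label{eq:usc}
\limsup_k\Delta(F_k)\leq\Delta(F)\quad\text{whenever $F_k\to F$ uniformly on $\K$.}
\end{equation}
Let $\lambda^\nu_n(\K)$ be the infimum of $\Delta(q)$ over all maps \eqref{eq:LS} with $n$ centers. We omit $\nu$ when it is the given norm. Let $a_n(\K)$ be the infimum of $\Delta(F)$ over all continuous $F:\K\to\R^n$, a form of the nonlinear width of \cite{DHM}. Since $\sum q_i=1$, every norm satisfies $\lambda^\nu_{n+1}(\K)\geq a_n(\K)$.

Let $N(\K,\delta)$ be the least number of closed $\delta$-balls covering $\K$. Taking their centers in \eqref{eq:LS}, as in the proof of Theorem~\ref{thm:old}, gives
\begin{equation}\label{eq:net}
\lambda_n(\K)\leq2\delta\quad\text{for }n\geq N(\K,\delta).
\end{equation}
We denote by $\omega_T$ the modulus of continuity of $T$ on $\K$. The Kolmogorov width $d_m(T\K)$ is the infimum of $\max_{x\in\K}\dist(T(x),E)$ over $m$-dimensional subspaces $E\subset Y$. Both $\omega_T(\delta)$ and $d_m(T\K)$ can be made arbitrarily small. All errors and covering numbers refer to the original norms.

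\begin{proposition}\label{prop:reduce}
Let $\delta>\lambda^\nu_n(\K)$. There are linearly independent networks $g_1,\ldots,g_n$ and a radius $r$ with the following property. For every continuous $T:\K\to Y$, every finite $m\leq\dim Y$ and every $\epsilon>0$, there are networks $h_1,\ldots,h_m$ and $f_{n,m}$ such that, on $\K$,
\begin{equation}\label{eq:main}
\|T(x)-\phi_m^{-1}f_{n,m}\phi_nP_n(x)\|<\omega_T(\delta)+d_m(T\K)+\epsilon.
\end{equation}
Conversely, for the inclusion $T:\K\to X$, every model with $n$ centers has uniform error at least $\lambda^\nu_n(\K)/2$.
\end{proposition}

\begin{proof}
Choose $q$ with $\Delta(q)<\delta$. The denominator in \eqref{eq:LS} has a positive minimum on $\K$, so $q$ depends continuously on the centers in the uniform norm. By \eqref{eq:usc}, we may move the centers to linearly independent networks.

By compactness there is $s>0$ such that $|q(x)-q(y)|<s$ implies $\|x-y\|<\delta$. Let $(\psi_k)$ be a finite partition of unity on $q(\K)$ subordinate to open balls $B(q(y_k),s)$, with $y_k\in\K$. Then
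\[
\Big\|T(x)-\sum_k\psi_k(q(x))T(y_k)\Big\|\leq\omega_T(\delta).
\]
Choose independent $h_j$ and vectors $c_k\in\R^m$ with $\|T(y_k)-\sum_jc_{kj}h_j\|<d_m(T\K)+\epsilon/2$. These are finitely many strict inequalities, so the $h_j$ can be networks. A sufficiently good network approximation $f_{n,m}$ of $\sum_k\psi_kc_k$ on $q(\K)$ gives \eqref{eq:main}.

For the converse, inputs with the same $q$ have the same output.
\end{proof}

The problem is therefore to estimate $\lambda^\nu_n(\K)$. Let $\mathcal L_n^\nu$ be the uniform closure in $C(\K,\R^n)$ of the maps $L\circ q$, where $q$ has $n+1$ centers and $L:\R^{n+1}\to\R^n$ is linear.

\begin{lemma}\label{lem:radius}
The set $\mathcal L_n^\nu$ is invariant under affine maps of $\R^n$. It contains every map $x\mapsto(\nu(x-g_i)-\nu(x-g_0))_{i=1}^n$. If $F\in\mathcal L^\nu_n$, then $\lambda^\nu_{n+1}(\K)\leq\Delta(F)$.
\end{lemma}

\begin{proof}
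The first claim follows from $\sum q_i=1$. For centers $g_0,\ldots,g_n$ and large $r$,
\[
(n+1)r\,(q_0(x)-q_i(x))=\frac{\nu(x-g_i)-\nu(x-g_0)}{1-\frac1{(n+1)r}\sum_j\nu(x-g_j)},
\]
and letting $r\to\infty$ proves the second. The third follows from $\Delta(q)\leq\Delta(L\circ q)$ and \eqref{eq:usc}.
\end{proof}

The next lemma constructs a norm for which these differences of distances are universal.

\begin{lemma}\label{lem:norm}
For every $\eta>0$ there is a norm $\nu$ on $X$ with $\|\cdot\|\leq\nu\leq(1+\eta)\|\cdot\|$ such that $\mathcal L^\nu_n=C(\K,\R^n)$ for every compact $\K\subset X$ and every $n\geq1$.
\end{lemma}

\begin{proof}
We start from a norm $\nu_0$ that is G\^ateaux differentiable away from $0$ and satisfies $\|\cdot\|\leq\nu_0\leq(1+\eta/2)\|\cdot\|$. Its construction is classical \cite[Chapter II]{DGZ}: for $(e_i)$ dense in the unit sphere and small $\theta>0$, the norm $(\|\zeta\|^2+\theta\sum2^{-i}\zeta(e_i)^2)^{1/2}$ on $X^*$ is a strictly convex dual norm, and $\nu_0$ is a multiple of its predual norm.

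Let $(\zeta_k)$ be weak$^*$ dense in the unit ball of $X^*$. Let $e$ run through the countable set of all pairs formed by a finite sequence $(k_1,\ldots,k_J)$ and an integer $s\geq1$. For each $e$ choose $\xi_{e,1},\ldots,\xi_{e,J}\in X^*$ with $\|\xi_{e,j}-\zeta_{k_j}\|\leq1/s$. Since $X^*$ is infinite-dimensional, we can choose the whole family $(\xi_{e,j})$ linearly independent. Take $\tau_e>0$ with $\sum_{e,j}\tau_e\|\xi_{e,j}\|\leq\eta/2$, and define
\[
\nu(x)=\nu_0(x)+\sum_e\tau_e\sum_j|\xi_{e,j}(x)|.
\]

Fix $e$. By independence, no $\xi_{e',j'}$ with $e'\neq e$ vanishes on $\bigcap_j\ker\xi_{e,j}$. Baire's theorem gives a point $u$ of this subspace at which none of them vanishes. By dominated convergence, $\nu-\tau_e\sum_j|\xi_{e,j}|$ has a linear G\^ateaux derivative $\ell$ at $u$. Hence
\[
\nu(Ru+v)-R\nu(u)\longrightarrow\ell(v)+\tau_e\sum_j|\xi_{e,j}(v)|\qquad(R\to\infty).
\]
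The left side is Lipschitz in $v$, uniformly in $R$, so the convergence is uniform on compacts.

Given real numbers $b_{ij}$, $0\leq i\leq n$, choose $v_i$ with $\xi_{e,j}(v_i)=b_{ij}$ and set $g_i=v_i-Ru$. Then $\nu(x-g_i)-\nu(x-g_0)$ converges uniformly on $\K$ to
\[
\ell(v_0-v_i)+\tau_e\sum_j\big(|\xi_{e,j}(x)-b_{ij}|-|\xi_{e,j}(x)-b_{0j}|\big).
\]
Apply Lemma~\ref{lem:radius} and then let $s\to\infty$. It follows that $\mathcal L^\nu_n$ contains all maps with components
\begin{equation}\label{eq:ramps}
F_i(x)=\sum_{j=1}^J\big(|\zeta_{k_j}(x)-b_{ij}|-|\zeta_{k_j}(x)-b_{0j}|\big).
\end{equation}

Call $|\zeta_k(x)-b|-|\zeta_k(x)-b'|$ a ramp. The negative of a ramp is a ramp. An index $j$ in \eqref{eq:ramps} can be made to contribute to one component only, by setting $b_{ij}=b_{0j}$ for the other components. Repeating indices and using affine invariance, we obtain all maps whose components are constants plus rational combinations of ramps.

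These maps are dense. Indeed, by piecewise linear interpolation, such combinations approximate $\exp(c\zeta_k(x))$ for every $c$. Bounded weak$^*$ convergence is uniform on $\K$, so they approximate $\exp\zeta(x)$ for every $\zeta\in X^*$. The span of these exponentials is dense in $C(\K)$ by the Stone-Weierstrass theorem.
\end{proof}

We now bound $a_n(\K)$ by a covering number at a single scale. The proof uses Maurey's empirical method \cite{Pisier} to obtain a set of small entropy in a Euclidean space, and ends with the Johnson-Lindenstrauss and Kirszbraun argument of \cite{CDPW}. The exponent $2$ is suggested by the bounds by a product of two logarithms for the $\mathbb Z/2$-index \cite{FHMNV} and for list replicability \cite{Zhang}. We do not use those results.

\begin{lemma}\label{lem:width}
Let $N=N(\K,\delta)$ and let $J\geq1$ be an integer. Then $a_n(\K)\leq6\cdot2^J\delta$ for some $n\leq CJ(\log2N)^{2+1/J}$, where $C$ is an absolute constant.
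\end{lemma}

\begin{proof}
Let $x_1,\ldots,x_N$ be the centers of a cover by $\delta$-balls. Put $\beta=2\log4N$ and $r_j=(3\cdot2^j-1)\delta$, so that $r_{j+1}=2r_j+\delta$. Let $A^j$ be the matrix whose $(i,k)$ entry is $1$ if $\|x_i-x_k\|\leq r_j+\delta$, and $0$ otherwise. For a probability vector $\pi\in\R^N$, let $\Theta_j\pi$ be the probability vector proportional to $(\exp(\beta(A^j\pi)_i))_i$. Let $\pi_0(x)$ be the coefficient vector \eqref{eq:LS} for the given norm, centers $x_i$ and radius $2\delta$. Define the continuous maps $\pi_{j+1}(x)=\Theta_j\pi_j(x)$.

We claim that $\pi_j(x)$ gives mass at least $3/4$ to the centers within $r_j$ of $x$. This holds for $j=0$. If it holds for $j$, then $(A^j\pi_j(x))_i\geq3/4$ for a center within $\delta$ of $x$, while $(A^j\pi_j(x))_i\leq1/4$ when $\|x_i-x\|>r_{j+1}$. The latter centers receive total mass at most $Ne^{-\beta/2}=1/4$ from $\pi_{j+1}(x)$, which proves the claim. Taking square roots coordinatewise and writing $U(x)=\sqrt{\pi_J(x)}$, we get
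\begin{equation}\label{eq:far}
\|x-y\|>2r_J\quad\Longrightarrow\quad|U(x)-U(y)|\geq\sqrt{3/4}-\sqrt{1/4}>1/3.
\end{equation}

Let $\kappa_0,\ldots,\kappa_J$ be the geometric progression from $\kappa_0=\beta$ to $\kappa_J=36^{-2}$. Put $s_j=\lceil\beta^2/\kappa_{j+1}\rceil$ and $H_j=\sum_{i<j}(2s_i\kappa_i+2)$. Then $H_J\leq CJ\beta^{2+1/J}$. We define random probability vectors $\sigma_j$, whose laws do not depend on $x$. The vector $\sigma_0$ is uniform, and $\sigma_{j+1}$ is the image under $\Theta_j$ of the empirical distribution of $s_j$ independent samples from $\sigma_j$. With $\KL$ denoting relative entropy, we show that
\begin{equation}\label{eq:KL}
\mathbb P\{\KL(\pi_j(x)\,\|\,\sigma_j)\leq\kappa_j\}\geq e^{-H_j}\quad\text{for every }x\in\K.
\end{equation}

For $j=0$ the relative entropy is at most $\log N\leq\kappa_0$. For the inductive step write $\pi=\pi_j(x)$ and $w=\Theta_j\pi$. First let $\hat\pi$ be the empirical distribution of $s_j$ samples from $\pi$, and put $Z=\beta A^j(\hat\pi-\pi)$. Hoeffding's lemma gives $\mathbb Ee^{Z_i}\leq e^{\beta^2/(8s_j)}$. By Jensen's inequality,
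\[
\mathbb E\KL(w\,\|\,\Theta_j\hat\pi)=\mathbb E\Big[\log\sum_iw_ie^{Z_i}-\sum_iw_iZ_i\Big]\leq\frac{\beta^2}{8s_j}\leq\frac{\kappa_{j+1}}8.
\]
So the set $E$ of samples with $\KL(w\|\Theta_j\hat\pi)\leq\kappa_{j+1}$ has $\pi^{\otimes s_j}(E)\geq1/2$. If $\KL(\pi\|\sigma)\leq\kappa_j$, the data processing inequality gives
\[
s_j\kappa_j\geq\KL(\pi^{\otimes s_j}\,\|\,\sigma^{\otimes s_j})\geq\frac12\log\frac1{\sigma^{\otimes s_j}(E)}-\log2.
\]
Thus $\sigma^{\otimes s_j}(E)\geq e^{-2s_j\kappa_j-2}$. Conditioning on $\sigma_j$ proves \eqref{eq:KL} for $j+1$.

Since $|\sqrt\pi-\sqrt\sigma|^2\leq\KL(\pi\|\sigma)$, every closed ball of radius $1/36$ centered in $U(\K)$ contains $\sqrt{\sigma_J}$ with probability at least $e^{-H_J}$. A maximal subset $V\subset U(\K)$ with mutual distances greater than $1/18$ therefore has at most $e^{H_J}$ points, and it is a $1/18$-net. The Johnson-Lindenstrauss lemma and Kirszbraun's theorem give a $1$-Lipschitz map $G:\R^N\to\R^n$, with $n\leq CH_J$, such that $|G(v)-G(v')|\geq|v-v'|/2$ on $V$.

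If $G(U(x))=G(U(y))$, then the net points nearest to $U(x)$ and $U(y)$ are within $4/18$ of each other. Hence $|U(x)-U(y)|\leq1/3$. By \eqref{eq:far}, $\Delta(G\circ U)\leq2r_J$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eta>0$ there is a norm $\nu$ on $X$, with $\|\cdot\|\leq\nu\leq(1+\eta)\|\cdot\|$, whose Leray-Schauder maps have the following properties on every compact $\K\subset X$.
\begin{enumerate}
\item[(i)] $\lambda^\nu_{n+1}(\K)=a_n(\K)$ for every $n\geq1$.
\item[(ii)] For every $\delta>0$ and every integer $J\geq1$, one family of
\[
n\leq CJ\big(\log2N(\K,2^{-J-3}\delta)\big)^{2+1/J}
\]
networks $g_i$ gives \eqref{eq:main} for all continuous $T$. The constant $C$ is absolute.
\item[(iii)] If $\K$ has topological dimension $D<\infty$, then for every $\delta>0$ the same holds with $n=2D+2$.
\item[(iv)] If the $g_i$ may depend on $T$, $m$ and $\epsilon$, an error below $d_m(T\K)+\epsilon$ is attained with $n=m+1$ and with $f_{n,m}$ linear. In particular, two basis networks approximate any continuous functional with arbitrary accuracy.
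\end{enumerate}
\end{theorem}

\begin{proof}
Take the norm of Lemma~\ref{lem:norm}. Lemma~\ref{lem:radius} gives $\lambda^\nu_{n+1}(\K)\leq a_n(\K)$, and the reverse inequality holds for every norm. Part (ii) follows from (i), Lemma~\ref{lem:width} and Proposition~\ref{prop:reduce}. For (iii), the Menger-N\"obeling theorem embeds $\K$ in $\R^{2D+1}$, so $a_{2D+1}(\K)=0$.

For (iv), use a sufficiently fine partition of unity on $\K$ as in the proof of Proposition~\ref{prop:reduce}. It gives networks $h_j$ and a continuous $F:\K\to\R^m$ with $\max_\K\|T-\sum_jF_jh_j\|<d_m(T\K)+\epsilon$. Since $F\in\mathcal L^\nu_m$, the inequality persists when $F$ is replaced by a suitable $L\circ q$. It also persists when the centers are moved to nearby independent networks.
\end{proof}

\begin{remark}
In \cite[Theorems 2.7 and 2.9]{EZ_LS} the weights $\mu_i$ are replaced by networks $F^i$ of finitely many point values, and the inputs range over a set $\K$ that is compact in the uniform norm. For that model, (ii) and (iii) hold with no change of norm, both in $C([0,1]^d)$ and in every $L^p$. To see this, take $F:\K\to\R^{n-1}$ with $\Delta(F)<\delta$, and map its image into the open probability simplex of $\R^n$ by an injective affine map. By Stone-Weierstrass, the resulting coordinates are uniform limits of polynomials in point values, hence of networks $F^i$. By \eqref{eq:usc} we can arrange $\Delta(q)<\delta$ for $q_i=F^i/\sum_jF^j$. The proof of Proposition~\ref{prop:reduce} then applies.
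\end{remark}

\begin{remark}
For smooth inputs, the uniform norm itself already gives an exponential saving. Let $X=C([0,1]^d)$ and $b_i(t)=\max\{0,1-|t-t_i|\}$. As $R\to\infty$,
\[
\|x+Rb_i\|_\infty-\|x-Rb_1\|_\infty\longrightarrow x(t_i)+x(t_1)
\]
uniformly on $\K$. By Lemma~\ref{lem:radius}, the vector of samples $(x(t_i))_{i\leq n}$ belongs to $\mathcal L_n$. Sampling on a grid gives $\lambda_n(\K)=O(n^{-s/d})$ when $\K$ is bounded in the H\"older space $C^s$. For such compacts, Theorem~\ref{thm:old} holds in the form \eqref{eq:main} with $n=O(\delta^{-d/s})$.
\end{remark}

We turn to $X=L^p$ with its own norm, and assume no smoothness of the inputs. If $p$ is an even integer, let $W_p$ be the space of polynomials of degree less than $p$. Otherwise, let $W_p$ be the space of continuous $\psi:\R\to\R$ with $\psi(u)=o(|u|^p)$ at infinity. The first step of the next proof is the Fourier argument behind the equimeasurability theorem of Plotkin and Rudin \cite{Rudin}. The second uses oscillating centers. Limits of distance functions on $L^p$ are described by random measures in \cite{Gut}.

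\begin{lemma}\label{lem:Lp}
For $X=L^p$, the set $\mathcal L_n$ contains every map whose components are finite sums of functionals $\int c(t)\psi(x(t))\,dt$, with $c\in L^\infty$ and $\psi\in W_p$.
\end{lemma}

\begin{proof}
We first show that the functions $|u-b|^p-|u|^p$, $b\in\R$, span a dense subspace of $W_p$ in the norm $\sup_u|\psi(u)|/(1+|u|^p)$. For even $p$, this follows from the binomial formula and a Vandermonde determinant.

For other $p$, an annihilating functional is a signed measure $\varrho$ with $\int(1+|u|^p)\,d|\varrho|<\infty$ such that $\int|u-b|^pd\varrho(u)$ does not depend on $b$. Away from $0$, the Fourier transform of $|u|^p$ is a nonzero multiple of $|\xi|^{-p-1}$. So every $\psi$ with $\hat\psi\in C_c^\infty(\R\setminus\{0\})$ equals $w*|\cdot|^p$ for a Schwartz function $w$ of integral zero. Fubini's theorem gives $\int\psi\,d\varrho=0$. Thus the continuous function $\hat\varrho$ vanishes away from $0$, and $\varrho=0$.

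Since $\K$ is bounded in $L^p$, it now suffices to treat maps of the form
\[
F_i(x)=\sum_{k=1}^J\int c_{ik}(t)\,|x(t)-b_k|^p\,dt,\qquad c_{ik}\in L^\infty,\quad\sum_kc_{ik}=0.
\]
Add a value $b_0=R$, and put $c_{ik}=0$ when $i=0$ or $k=0$. For small $\tau>0$, the functions $\theta_{ik}=\frac1{J+1}+\tau c_{ik}$ are nonnegative and $\sum_{k=0}^J\theta_{ik}=1$. Divide each cube of a fine grid in the proportions given by the averages of $\theta_{i0},\ldots,\theta_{iJ}$ on it. Let $g_i$ equal $b_k$ on the $k$th part of every cube. As the grid is refined, the indicator of the union of the $k$th parts converges weak$^*$ to $\theta_{ik}$. Therefore
\[
\|x-g_i\|_p\longrightarrow(S_R(x)+\tau F_i(x))^{1/p},\qquad S_R(x)=\frac1{J+1}\sum_{k=0}^J\|x-b_k\|_p^p,
\]
where $F_0=0$. Distances are $1$-Lipschitz, so the convergence is uniform on $\K$. By Lemma~\ref{lem:radius}, $\mathcal L_n$ contains the map with components
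\[
p\tau^{-1}S_R(0)^{1-1/p}\big[(S_R(x)+\tau F_i(x))^{1/p}-S_R(x)^{1/p}\big].
\]
As $R\to\infty$, we have $S_R(0)\to\infty$ and $S_R(x)/S_R(0)\to1$ uniformly on $\K$. By the mean value theorem, these components converge uniformly to $F_i$.
\end{proof}

The next lemma is a known consequence of the low $M^*$-estimate and Dudley's entropy bound; see \cite{Gordon}. We include a direct proof.

\begin{lemma}\label{lem:Hilbert}
Let $S$ be a compact subset of a Hilbert space $H$ with $\log N(S,\delta)\leq(A/\delta)^\beta$ for all $\delta>0$, where $0<\beta<2$. For each $n$ there is a continuous linear map $H\to\R^n$ whose fibers in $S$ have diameter at most $C_\beta An^{-1/\beta}$.
\end{lemma}

\begin{proof}
Put $\rho_j=A(2^jn)^{-1/\beta}$. After an orthogonal projection that moves the points of $S$ by at most $\rho_0$, we may assume $\dim H<\infty$. Let $S_j$ be a $\rho_j$-net with at most $e^{2^jn}$ points, and let $G$ be a standard Gaussian matrix with $n$ rows. For a unit vector $v$,
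\[
\mathbb P\{|Gv|\leq\sqrt n/40\}\leq(\sqrt e/40)^n,\qquad\mathbb P\{|Gv|\geq4\sqrt{2^jn}\}\leq e^{-4.5\cdot2^jn}.
\]
By a union bound, some $G$ satisfies $|Gv|\geq\sqrt n|v|/40$ on $S_0-S_0$, and $|Gv|\leq4\sqrt{2^jn}|v|$ on $S_j-S_{j-1}$ for all $j\geq1$. For $s\in S$ with nearest points $s_j\in S_j$, telescoping gives
\[
|G(s-s_0)|\leq\sum_{j\geq1}8\sqrt{2^jn}\,\rho_{j-1}\leq C_\beta\sqrt n\rho_0,
\]
because $\beta<2$. Hence $Gs=Gs'$ implies $|s_0-s_0'|\leq80C_\beta\rho_0$, which proves the claim.
\end{proof}

For $\gamma>0$, let $\mathcal K_\gamma$ be the class of compact subsets $\K$ of the unit ball of $X$ such that $\log N(\K,\delta)\leq\delta^{-\gamma}$ for all $\delta>0$. On this class, \eqref{eq:net} gives only $\lambda_n(\K)\leq2(\log n)^{-1/\gamma}$. From now on, $c$ and $C$ denote positive constants that depend only on $p$ and $\gamma$.

\begin{theorem}\label{thm:Lp}
Let $X=L^p$, where $1\leq p<\infty$ and $p\notin4\mathbb N$, and let $\gamma<\min(p,2)$. Every $\K\in\mathcal K_\gamma$ satisfies
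\[
\lambda_n(\K)\leq Cn^{-\min(p,2)/(p\gamma)}.
\]
Consequently, for $0<\delta\leq1$, estimate \eqref{eq:main} holds for the Leray-Schauder map of the $L^p$ norm with $n\leq C\delta^{-\gamma\max(1,p/2)}$ basis networks.
\end{theorem}

\begin{proof}
We use two classical embeddings into Hilbert space \cite[Chapters 8 and 9]{BL}. For $p<2$, let $H_0=L^2(\R,\mathbb C)$, regarded as a real Hilbert space, and take Schoenberg's embedding
\[
\psi(u)(\xi)=(e^{iu\xi}-1)|\xi|^{-(p+1)/2},\qquad\|\psi(u)-\psi(v)\|^2=C|u-v|^p.
\]
For $p\geq2$, let $H_0=\R$ and take the Mazur map $\psi(u)=|u|^{p/2}\operatorname{sgn}u$, for which
\[
2^{1-p/2}|u-v|^{p/2}\leq|\psi(u)-\psi(v)|\leq\tfrac p2(|u|+|v|)^{p/2-1}|u-v|.
\]
Put $\Psi(x)=\psi\circ x\in L^2([0,1]^d,H_0)$. Integration and H\"older's inequality show that, on the unit ball of $L^p$,
\[
c\|x-y\|_p^{p/2}\leq\|\Psi(x)-\Psi(y)\|\leq C\|x-y\|_p^{\min(p,2)/2}.
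\]
By the upper estimate, Lemma~\ref{lem:Hilbert} applies to $\Psi(\K)$ with $\beta=2\gamma/\min(p,2)<2$. By the lower estimate, the resulting linear map $G$ satisfies $\Delta(G\circ\Psi)\leq Cn^{-2/(p\beta)}$.

It remains to check that $G\circ\Psi\in\mathcal L_n$. Its components are $\int\langle\psi(x(t)),w_i(t)\rangle dt$, and by density we may assume that the $w_i$ are simple functions. For $h\in H_0$, the function $\langle\psi(u),h\rangle$ is continuous and $O(|u|^{p/2})$. It therefore belongs to $W_p$ if $p$ is not an even integer. If $p$ is even, then $p/2$ is odd by hypothesis, and $\psi(u)=u^{p/2}\in W_p$. Lemmas~\ref{lem:Lp} and~\ref{lem:radius} and Proposition~\ref{prop:reduce} complete the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that the restrictions in Theorem~\ref{thm:Lp} are needed. Since $L^p([0,1]^d)$ is linearly isometric to $L^p([0,1])$, we work on the interval. Throughout this section $n$ is sufficiently large.

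A map from step functions to $\R^n$ is called \emph{additive} if it has the form $F(x)=\int_0^1\Phi(t,x(t))\,dt$, with each $\Phi(\cdot,u)$ integrable. Continuous linear maps on $L^p$ are additive. So is $x\mapsto(\|x-g_i\|_p^p)_{i\leq n}$, and this map determines $q(x)$. A set $\mathcal P$ of pairs of step functions is \emph{balanced} for $F$ if $0$ lies in the convex hull of $\{F(u)-F(u'):(u,u')\in\mathcal P\}$.

For a finite set $\mathcal D$ of step functions, let $\Sigma_k=\Sigma_k(\mathcal D)$ consist of the functions obtained by cutting $[0,1]$ into at most $k$ intervals and using one member of $\mathcal D$ on each. Our compacts are supplied by the following lemma.

\begin{lemma}\label{lem:entropy}
Fix an integer $b\geq1$. Suppose that $\mathcal D$ has at most $n^b$ members, each bounded by $n^b$, and put
\[
S(\mathcal D)=\{x\in\Sigma_{n^b}:\|x\|_p\leq b,\ \dist(x,\Sigma_k)\leq bk^{-1/\gamma}\text{ for all }k\geq1\}.
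\]
Then $c_b(\log n)^{-1/\gamma}S(\mathcal D)\in\mathcal K_\gamma$, where $c_b>0$ depends only on $b,p,\gamma$.
\end{lemma}

\begin{proof}
Each $\Sigma_k$ is a finite union of continuous images of simplices, so $S(\mathcal D)$ is compact. For $\delta\geq b$ one ball covers it. For $\delta<b$, put $s=(2b/\delta)^\gamma$ and $k=\min(n^b,\lceil s\rceil)$. Then $S(\mathcal D)$ lies within $\delta/2$ of $\Sigma_k$. Rounding the cut points to multiples of $1/\lceil k(4n^b/\delta)^p\rceil$ moves an element of $\Sigma_k$ by at most $\delta/2$. Hence
\[
\log N(S(\mathcal D),\delta)\leq C_bk(\log n+\log s)\leq C_b's\log n,
\]
where we used $k\leq2s$ and $k\log s\leq k\log k+s$. Rescaling gives the claim.
\end{proof}

In particular, a function of norm at most $b$ belongs to $S(\mathcal D)$ if
\begin{equation}\label{eq:member}
x\in\Sigma_k\quad\text{and}\quad\dist(x,\mathcal D)\leq bk^{-1/\gamma}\quad\text{for some }k\leq n^b.
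\end{equation}
The next lemma turns a convex relation into an exact coincidence of values.

\begin{lemma}\label{lem:mix}
Let $\mathcal P\subset\Sigma_k\times\Sigma_k$ be balanced for an additive map $F$. There are $x,y\in\Sigma_{k'}$, with $k'\leq2k+Cn\log n$, such that $F(x)=F(y)$. Moreover, there are $n+1$ pairs in $\mathcal P$ such that, for each $t$, $(x(t),y(t))$ is the value at $t$ of one of them.
\end{lemma}

\begin{proof}
We use the theorem of Stromquist and Woodall \cite{SW}: given $s$ finite nonatomic measures on $[0,1]$ and $\theta\in[0,1]$, some union of at most $s$ intervals carries the fraction $\theta$ of each measure.

By the pieces of a pair we mean the intervals of a partition on each of which both functions agree with members of $\mathcal D$. Consider pairs $(u_i,u_i')$, $i=0,1$, with at most $l$ pieces each. Put $f_i(t)=\Phi(t,u_i(t))-\Phi(t,u_i'(t))$. Let $\varrho_i$ be the measure that spreads unit mass uniformly over each piece of the $i$th pair. Apply the theorem to $\varrho_0$, $\varrho_1$ and the positive and negative parts of the components of $(f_1-f_0)\,dt$. This gives a union $A$ of at most $2n+2$ intervals.

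Let $(x,y)$ equal $(u_1,u_1')$ on $A$ and $(u_0,u_0')$ elsewhere. Then
\[
F(x)-F(y)=\theta\int f_1+(1-\theta)\int f_0.
\]
An interval $I$ meets at most $\varrho_i(I)+2$ pieces of the $i$th pair. The new pair therefore has at most $\theta l+(1-\theta)l+8n+10$ pieces.

By Carath\'eodory's theorem, $n+1$ pairs of $\mathcal P$ are already balanced, and each has at most $2k$ pieces. Merge them in this way along a binary tree of depth $\lceil\log_2(n+1)\rceil$.
\end{proof}

Divide $[0,1]$ into $M$ equal cells $I_j$, where $M$ is a power of $2$. We identify functions constant on cells with vectors in $\R^M$. On such functions an additive map is $F(u)=\sum_j\Phi_j(u_j)$, where $\Phi_j(s)=\int_{I_j}\Phi(t,s)\,dt$. Let $w_1,\ldots,w_M\in\{\pm1\}^M$ be the orthogonal Walsh vectors, and let $\Gamma_L=\{0,1/L,\ldots,1\}^M$.

\begin{lemma}\label{lem:list}
Let $n,L\leq M$. Suppose that a random set $\mathcal P\subset\Gamma_L\times\Gamma_L$ is balanced with probability at least $1/2$ for each fixed additive $F$. Then there is a list of $M^6$ outcomes such that, for every additive $F$, one of them is balanced.
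\end{lemma}

\begin{proof}
Consider the matrix with columns $F(u)-F(u')$, where $u,u'\in\Gamma_L$. A set of columns has $0$ in its convex hull exactly when it contains a minimal dependent set whose relation has coefficients of one sign. By Cramer's rule, the signs of the minors decide which sets are balanced.

There are at most $s=2^n(L+1)^{2Mn}$ minors. They are polynomials of degree at most $n$ in the $l=nM(L+1)$ coordinates of the vectors $\Phi_j(i/L)$. By Warren's theorem, in the form that allows zeros \cite[Section 5]{Alon}, they have at most $(8ens/l)^l<2^{M^6}$ sign patterns. For a fixed pattern, $M^6$ independent outcomes all fail with probability at most $2^{-M^6}$. A union bound finishes the proof.
\end{proof}

We also need two facts from linear algebra. A finite family in $\R^n$ contains a basis of its span in which every member has coordinates in $[-1,1]$. Any basis of maximal volume has this property, and we call it a \emph{spanner}. The second fact is a variant of the leverage score reweighting of \cite{CLMMPS}.

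\begin{lemma}\label{lem:leave}
Let $v_1,\ldots,v_M\in\R^n$ and $0<\ell\leq1/2$. For all but at most $n/\ell$ indices $a$, we have $v_a=\sum_{j\neq a}\alpha_jv_j$ with $\|\alpha\|_\infty\leq2\ell$ and $|\alpha|\leq2\sqrt\ell$.
\end{lemma}

\begin{proof}
For $\eta>0$, put $V=\eta I+\sum_je^{-t_j}v_jv_j^\top$, and minimize $\log\det V+\ell\sum_jt_j$ over $t\in[0,\infty)^M$. A minimum exists because $\det V\geq\eta^n$. At the minimum, the numbers $\ell_j=e^{-t_j}v_j^\top V^{-1}v_j$ are at most $\ell$, with equality when $t_j>0$. Since $\sum\ell_j\leq n$, at most $n/\ell$ of the $t_j$ are positive.

If $t_a=0$, put $\alpha_j=e^{-t_j}v_j^\top V^{-1}v_a$. Then $v_a=\sum_j\alpha_jv_j+\eta V^{-1}v_a$, and
\[
|\alpha_j|\leq\sqrt{\ell_j\ell_a}\leq\ell,\qquad|\alpha|^2\leq v_a^\top V^{-1}v_a\leq\ell,\qquad|\eta V^{-1}v_a|^2\leq\eta\ell.
\]
Let $\eta\to0$ along a sequence on which the exceptional set is constant and the coefficients converge. Then move $\alpha_av_a$ to the left side and divide by $1-\alpha_a\geq1/2$.
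\end{proof}

\begin{theorem}\label{thm:lower}
Put $\Lambda_n=\sup_{\K\in\mathcal K_\gamma}\lambda_n(\K)$. The following hold for all large $n$.
\begin{enumerate}
\item[(i)] In every space $X$, $\Lambda_n\geq cn^{-1/\gamma}$.
\item[(ii)] If $X=L^p$, $p>2$ and $\gamma\leq1$, then $\Lambda_n\geq cn^{-2/(p\gamma)}(\log n)^{-2/\gamma}$.
\item[(iii)] We have $\Lambda_n\geq c(\log n)^{-1/\gamma}$ in each of the following cases: $X=C(K,\R)$; $X=L^p$ with $\gamma>\min(p,2)$; $X=L^p$ with $p\in4\mathbb N$.
\item[(iv)] If $X=L^p$ and $p\neq2$, there is $\K\in\mathcal K_\gamma$ on which every continuous linear $F:X\to\R^n$ has $\Delta(F)\geq c(\log n)^{-1/\gamma}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Take a ball of radius $\rho=cn^{-1/\gamma}$ in a subspace of dimension $n+1$. For $\delta<\rho$, the logarithm of its covering number is at most
\[
(n+1)\log(3\rho/\delta)\leq(n+1)\gamma^{-1}(3\rho/\delta)^\gamma,
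\]
so it belongs to $\mathcal K_\gamma$ for small $c$. By the Borsuk-Ulam theorem, $q$ identifies two antipodal boundary points.

\medskip
\emph{Part (iii) for the uniform norm.} Choose $4n+1$ nonempty open sets $U_a\subset K$ with disjoint closures. Choose $b_a\in C(K,\R)$ of norm one that vanishes outside $U_a$. Choose $z_a$ of norm $4$ that equals $Z_{aj}=4\operatorname{sgn}(j-a)$ on each $U_j$.

Suppose that a center $g$ has different distances from $z_a+b_a$ and $z_a-b_a$. The larger distance is attained at some $t_a\in U_a$, so $\|z_a-g\|\leq|g(t_a)|+1$. Write $|g(t_a)|=\sigma_ag(t_a)$ with $\sigma_a=\pm1$. For any other such index $j$,
\[
\sigma_ag(t_a)+1\geq\sigma_ag(t_j)-\sigma_aZ_{aj}.
\]
If three such indices had the same sign $\sigma$, summing around their two cyclic orders would give $3\geq4\sigma$ and $3\geq-4\sigma$, which is impossible. So each center distinguishes at most four of the pairs. The set of the $8n+2$ points $z_a\pm b_a$ therefore has $\lambda_n\geq2$. Multiplied by $\frac14(\log(8n+2))^{-1/\gamma}$, it belongs to $\mathcal K_\gamma$.

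\medskip
In each remaining case we construct a set $\mathcal D$, independent of $F$, that satisfies Lemma~\ref{lem:entropy} with some $b=b(p,\gamma)$. We then find $x,y\in S(\mathcal D)$ with $F(x)=F(y)$. It suffices to obtain $\|x-y\|_p\geq c(n\log n)^{-2/(p\gamma)}$ in (ii), and $\|x-y\|_p\geq c$ in (iii) and (iv). In the latter two parts, $M$ is the least power of $2$ above $n^{b_0}$, for a sufficiently large constant $b_0=b_0(p,\gamma)$.

\medskip
\emph{Part (ii).} We compare a long step in one coordinate with short steps in all coordinates, as in the definition of metric cotype \cite{MN}. Let $L=\lceil(n\log n)^{1/\gamma}\rceil$, and let $M$ be the least power of $2$ above $400L^2/\gamma$. Choose $z\in\{0,1/L,\ldots,1-1/L\}^M$ and $a\in\{1,\ldots,M\}$ uniformly and independently.

Put $v_j(s)=\Phi_j(s+1/L)-\Phi_j(s)$ and $\|\alpha\|_*=\max(\|\alpha\|_\infty,|\alpha|/\sqrt n)$. Let $\rho(z,a)\in[0,\infty]$ be the least value of $\|\alpha\|_*$ in a representation $v_a(z_a)=\sum_{j\neq a}\alpha_jv_j(z_j)$. For $0<t\leq1$, apply Lemma~\ref{lem:leave} with $\ell=\min(t/2,nt^2/4)$. It shows that $\rho(z,a)>t$ for at most $2n/t+4/t^2$ indices $a$. Therefore
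\[
\mathbb E\min(\rho,1)\leq\frac1{\sqrt M}+\frac1M\int_{M^{-1/2}}^1\Big(\frac{2n}t+\frac4{t^2}\Big)dt\leq\frac5{\sqrt M}+\frac{n\log M}M\leq\frac1{2L}.
\]
Sum $\min(\rho,1)$ over the $L$ possible values of $z_a$, keeping the other coordinates fixed. The sum has mean at most $1/2$, so it is less than $1$ with probability at least $1/2$. In that event, adding the $L$ representations gives
\begin{equation}\label{eq:long}
\Phi_a(1)-\Phi_a(0)=\sum_{j\neq a}\alpha_jv_j(z_j),\qquad\|\alpha\|_\infty\leq1,\quad|\alpha|^2\leq n.
\end{equation}

Set $\alpha_a=0$. A greedy splitting divides $\{1,\ldots,M\}$ into at most $2n+1$ runs of consecutive indices, on each of which $\alpha$ has Euclidean norm at most $1$. Every vector of Euclidean norm at most $1$ is a convex combination of the $\pm w_i$. Thus $\alpha$ is a convex combination of sign vectors $\sigma$ that agree with some $\pm w_i$ on each of at most $2n+1$ runs.

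For every sign vector $\sigma$ of this kind, with arbitrary runs, form the pair
\[
u_a=1,\quad u'_a=0,\qquad u_j=z_j+\frac{1-\sigma_j}{2L},\quad u_j'=z_j+\frac{1+\sigma_j}{2L}\quad(j\neq a).
\]
We have $F(u)-F(u')=\Phi_a(1)-\Phi_a(0)-\sum_{j\neq a}\sigma_jv_j(z_j)$. The set of these pairs depends only on $(z,a)$, and it is balanced whenever \eqref{eq:long} holds.

Take the list of $M^6$ outcomes $(z,a)$ from Lemma~\ref{lem:list}. For each of them, put in $\mathcal D$ the functions $z+(1\pm w_i)/(2L)$ and the two functions obtained from $z$ by replacing $z_a$ with $0$ or $1$. Lemma~\ref{lem:mix} gives $x,y\in\Sigma_k$, with $k\leq Cn\log n$, such that $F(x)=F(y)$. Both lie within $1/L$ of $\mathcal D$, so \eqref{eq:member} holds. They differ by $1$ on $I_a$, so $\|x-y\|_p\geq M^{-1/p}$, as required.

\medskip
\emph{Part (iii) for $\gamma>p$.} Let $\mathcal D=\{\pm w_i\}$, $v_j=\Phi_j(1)-\Phi_j(-1)$ and $Q=\lceil3\sqrt{nM}\rceil$. Remove successively $Q$ spanners from the family $(v_j)$. Denote their index sets by $E_1,\ldots,E_Q$, and their union by $E$.

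For each $k$, every $v_j$ with $j\notin E$ has coordinates in $[-1,1]$ with respect to the $k$th spanner. By orthogonality of the Walsh vectors, each coordinate of $s_i=\sum_{j\notin E}w_i(j)v_j$ has mean square at most $M$ as $i$ varies. Hence there is an $i$ such that, for at least $Q/2$ of the spanners, all coordinates of $s_i$ are at most $\sqrt{2nM}$ in absolute value. Averaging these representations expresses $s_i$ in terms of $(v_j)_{j\in E}$ with coefficients in $[-1,1]$.

We have thus found $\theta\in[-1,1]^M$ with $\sum\theta_jv_j=0$ and $\theta=w_i$ outside $E$. So the pairs $(\sigma,-\sigma)$, where $\sigma\in\{\pm1\}^M$ equals $w_i$ outside $E$, form a balanced set. These functions lie in $\Sigma_{2|E|+1}$, and $|E|\leq4n^{3/2}M^{1/2}$. Lemma~\ref{lem:mix} gives a $\pm1$-valued $x\in\Sigma_k$ with $F(x)=F(-x)$, where
\[
k\leq Cn^{3/2}M^{1/2},\qquad\|x-w_i\|_p\leq2(|E|/M)^{1/p}.
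\]
Then $k^{1/\gamma}\|x-w_i\|_p\leq Cn^3M^{(1/\gamma-1/p)/2}\leq1$. So $x$ and $-x$ satisfy \eqref{eq:member}, and their distance is $2$.

\medskip
\emph{Part (iii) for $p>2$ and $\gamma>2$.} We use Gromov's Gaussian waist theorem \cite{Gromov,Klartag}. It states that a continuous map $\R^M\to\R^n$, $n\leq M$, has a fiber whose $r$-neighborhood has standard Gaussian measure at least that of the centered $r$-ball in $\R^n$, for every $r>0$.

Take $L=M$. Extend $F$ from $\Gamma_L$ to a map $\tilde F$ on $[0,1]^M$ by piecewise linear interpolation of each $\Phi_j$. The Gaussian distribution function, applied coordinatewise, is $1$-Lipschitz and carries Gaussian measure to uniform measure. So there is $\xi\in\R^n$ such that a uniform point of $[0,1]^M$ lies within $4\sqrt n$ of $\tilde F^{-1}(\xi)$ with probability at least $15/16$.

Round this random point to $z\in\Gamma_L$. On each grid box, $\tilde F$ is a convex combination of the values of $F$ at the vertices, and the boxes have diameter at most $1$. Therefore, with probability at least $15/16$,
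\[
\xi\in\operatorname{conv}F(B_z),\qquad B_z=\{u\in\Gamma_L:|u-z|\leq6\sqrt n\}.
\]
For an independent copy $z'$, the law of large numbers gives $\|z-z'\|_{L^1}\geq1/4$ with probability tending to $1$. Let $\mathcal P=B_z\times B_{z'}$ when this inequality holds, and let $\mathcal P$ be empty otherwise. Lemma~\ref{lem:list} applies. Let $\mathcal D$ consist of the listed functions $z,z'$ and the constants $0,1/L,\ldots,1$.

Given $F$, apply Lemma~\ref{lem:mix} to a balanced member of the list, with $\Gamma_L$ in place of $\mathcal D$ and $k=1$. We obtain $F(x)=F(y)$, where $x$ has fewer than $n^2$ jumps inside cells. Moreover, $|x-z|\leq e_j$ on $I_j$, where $e$ is the coordinatewise maximum of $n+1$ nonnegative vectors of norm at most $6\sqrt n$. Thus $|e|\leq9n$.

Keep $x$ on the $m$ cells with the largest $e_j$, and replace it by $z$ elsewhere. The result lies in $\Sigma_{2m+n^2}(\mathcal D)$, and in $\mathcal D$ if $m=0$. The remaining $e_j$ are at most $|e|/\sqrt{m+1}$, so the $L^p$ error is at most $9nM^{-1/p}(m+1)^{1/p-1/2}$. In particular, $x\in\Sigma_{3M}(\mathcal D)$. For $k\leq3M$, the choice $m=\lfloor k/(3n^2)\rfloor$ gives
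\[
k^{1/\gamma}\dist(x,\Sigma_k)\leq16n^2M^{-1/p}k^{\frac1p-\frac12+\frac1\gamma}\leq48n^2M^{-\min(\frac1p,\frac12-\frac1\gamma)}\leq1.
\]
So $x\in S(\mathcal D)$, and likewise $y\in S(\mathcal D)$. Finally, $\|x-y\|_p\geq1/4-18nM^{-1/p}\geq1/8$.

\medskip
\emph{Part (iii) for $p\in4\mathbb N$, and part (iv).} In both cases
\[
G(x):=F(x)-F(-x)=\sum_{r\in\mathcal R}A_r(x^r),
\]
where the $A_r$ are linear maps to $\R^n$ and $\mathcal R$ is a fixed finite set of odd integers with $p/2\notin\mathcal R$. For linear $F$ we have $\mathcal R=\{1\}$. For $F(x)=(\|x-g_i\|_p^p)_i$, the binomial formula gives $\mathcal R=\{1,3,\ldots,p-1\}$. Put $\kappa=\min_{r\in\mathcal R}|1/2-r/p|>0$.

Divide $[0,1]$ into $Q=|\mathcal R|n+1$ equal blocks, and each block into $M^2$ equal cells indexed by pairs. Let $(e_j)$ be the standard basis of $\R^M$. On each block consider the three orthogonal bases
\[
(w_a\otimes w_j),\qquad(e_a\otimes w_j),\qquad(e_a\otimes e_j),
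\]
normalized in $L^p$. We call them wide, middle and narrow. If a member has support of measure $m$, its $r$th power is a positive multiple of itself, with $L^2$ norm $m^{1/2-r/p}$. The value of $m$ drops by a factor $M$ from each basis to the next.

Let $\mathcal U_r$ consist of the wide functions of all blocks if $r<p/2$, and of the narrow functions of all blocks if $r>p/2$. Choose $E_r\subset\mathcal U_r$ indexing a spanner of $(A_r(u^r))_{u\in\mathcal U_r}$. For $f$ constant on cells, write
\[
A_r(f)=\sum_{u\in E_r}c_{r,u}(f)A_r(u^r).
\]
Each $c_{r,u}$ is linear, and $|c_{r,u}(v^r)|\leq1$ for $v\in\mathcal U_r$.

Some block supports no member of $\bigcup_rE_r$. On this block, apply Parseval's identity to $c_{r,u}$ in the middle basis and in the basis taken from $\mathcal U_r$. It shows that $c_{r,u}(s^r)^2$ has mean at most $M^{-2\kappa}$ over the middle functions $s$. Hence some middle function $s$ of this block satisfies $\sum_{r,u}|c_{r,u}(s^r)|\leq QM^{-\kappa}$.

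Put $\rho=n^{-2-2/\gamma}$. The generalized Vandermonde matrix $(l^r)$, with $1\leq l\leq|\mathcal R|$ and $r\in\mathcal R$, is invertible. So $\rho^rA_r(u^r)$ is a combination of the vectors $G(l\rho u)$ with coefficients depending only on $\mathcal R$. It follows that $G(s)$ is a combination of vectors $G(l\rho u)$, with $u$ supported outside the block of $s$, whose coefficients have absolute sum at most $CQM^{-\kappa}\rho^{-\max\mathcal R}\leq1$.

The map $G$ is odd and is additive over disjoint supports. Therefore the pairs $(s+l\rho u,-s-l\rho u)$ form a balanced set, where $l$ ranges over the integers with $|l|\leq|\mathcal R|$, and $u$ over the wide and narrow functions of the other blocks. Let $\mathcal D$ contain both members of all such pairs, for all middle functions $s$ of all blocks. Lemma~\ref{lem:mix} gives $x\in\Sigma_{n^2}$ with $F(x)=F(-x)$, such that $x=s$ on the block of $s$ and
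\[
\|x-s\|_p\leq(n+1)|\mathcal R|\rho\leq n^{-2/\gamma}.
\]
So $x$ and $-x$ satisfy \eqref{eq:member}, and their distance is at least $2$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:Lp} and~\ref{thm:lower}, together with \eqref{eq:net}, give the table in the introduction. For $p\notin4\mathbb N$, they leave open the critical value $\gamma=\min(p,2)$, and the exact polynomial exponent when $p>2$ and $1<\gamma<2$. We also do not know the best power of the logarithm in Lemma~\ref{lem:width}. By Theorem~\ref{thm:main}(i), any improvement for continuous encoders carries over to Leray-Schauder maps.
\end{remark}

\section{Algorithm}\label{sec:algo}

The forward pass of \cite{EZ_LS} is unchanged. The proofs above prescribe a different choice of its parameters.
\begin{enumerate}
\item Fix the norm, either that of Lemma~\ref{lem:norm} or an $L^p$ norm covered by Theorem~\ref{thm:Lp}.
\item Choose a map $F:\K\to\R^n$ with $\Delta(F)<\delta$, from Lemma~\ref{lem:width} in the first case and from the proof of Theorem~\ref{thm:Lp} in the second.
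\item Choose $n+1$ centers as in Lemma~\ref{lem:norm} or Lemma~\ref{lem:Lp}, approximate them by networks, and take the radius large.
\item Recover an approximation of $F(x)$ from $q(x)$ by one linear layer, and fit the rest of $f_{n,m}$ and the output networks $h_j$.
\end{enumerate}

Like Theorem~\ref{thm:old}, our results assert that suitable parameters exist. They bound the number of basis networks, but not the size of each network or of $f_{n,m}$. The centers may lie far from $\K$, and the linear layer in the last step may have large weights. We make no claim about numerical stability or training, and we report no experiments.

\end{document}
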